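\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hw}{\hat w}
\newcommand{\hm}{\hat m}

\title{Executing MapReduce on Distributed Memory:\\
An Elementary Proof of Sanders's Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a MapReduce step with total work $w$ and data volume $m$, in which
one function call takes time at most $\hw$ and reads or writes at most $\hm$
words. A theorem of Sanders states that $p$ processors with distributed memory
can execute it in expected time $O(w/p+\hw+\log p)$ with expected bottleneck
communication volume $O(m/p+\hm+\log p)$, and that some inputs require this
much. We give a self-contained proof for a synchronous message-passing machine
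with ideal hash functions, where calls are black boxes that pay for the words
they read and write. Idle processors fetch one job at a time and stop when
their communication budget is spent. A count of their requests replaces the
imported analysis of work stealing, and it also balances the output. We
further close a gap in the original analysis of shuffling.
\end{abstract}

\section{Introduction}\label{s:intro}

MapReduce \cite{DG08} lets a programmer specify a parallel computation by two
sequential functions, leaving the placement of work and data to the system.
One step starts from a multiset $A$. The \emph{mapping} function $\mu$ turns
each element of $A$ into key--value pairs, which together form a multiset $B$.
\emph{Shuffling} builds the set $C$ that contains one element $(k,X)$ for each
key $k$ in $B$, where $X$ is the multiset of values paired with $k$. Applying
the \emph{reduction} function $\rho$ to every element of $C$ gives the output
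multiset $D$.

Sanders \cite{San20} describes such a step by four parameters. The calls of
$\mu$ and $\rho$ take time $w$ in total and at most $\hw$ each. The collections
$A,B,C,D$ occupy $m$ words in total, and one call consumes or produces at most
$\hm$ words. His main theorem bounds the cost of the step on a
distributed-memory machine in these terms. That paper leaves the machine
informal, so we first fix the model.

\begin{itemize}
\item There are $p\ge2$ processing elements (PEs), numbered $0..p-1$. They are
random access machines with a common clock. In each cycle a PE executes one
instruction, which may send a word to any PE or take a word from its own input
queue. Words arrive after a constant delay. The \emph{local work} is the number
of cycles, waiting included, until all PEs know that the step is complete. The
\emph{bottleneck communication volume}, or just \emph{volume}, is the largest
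number of words that one PE sends and receives.
\item As in \cite{San20}, hash functions are truly random and available to all
PEs. Evaluating one takes time linear in the length of the argument.
\item A word can hold integers polynomial in $w+p$. As in \cite{San20}, space
is not measured. A local table indexed by words therefore has constant access
time, by direct addressing with lazy initialization
\cite[Exercise~2.12]{AHU74}.
\item Every element, key and value $x$ has a length $|x|$ of at least one word.
The functions $\mu$ and $\rho$ are deterministic and free of side effects, and
a call spends at least one cycle on each word it consumes or produces. Hence
$m=O(w)$ and $\hm\le\hw$, which \cite{San20} uses tacitly.
\end{itemize}

\begin{theorem}[cf.\ {\cite[Theorem~1.1]{San20}}]\label{thm:main}
In this model, let every PE start with $O(m/p+\hm)$ words of $A$. Then the step
can be executed, always correctly and without knowing the four parameters, with
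expected local work and expected volume
\begin{equation}\label{eq:main}
O\Bigl(\frac wp+\hw+\log p\Bigr)\quad\text{and}\quad
O\Bigl(\frac mp+\hm+\log p\Bigr),
\end{equation}
respectively. Every PE ends with at most
$\sum_{d\in D}|d|/p+\max_{d\in D}|d|$ words of output. There are inputs on
which no black-box execution improves either bound in \eqref{eq:main} by more
than a constant factor.
\end{theorem}

The original argument evaluates $\mu$ and $\rho$ by work stealing with
recursive halving, and imports the analysis from \cite{San02}. Jobs may migrate
many times, so they are sorted by length and the imported analysis is adapted
to the transfer times. A second load balancer, based on measured weights, then
repairs the distribution of the output.

All of this can be avoided because \eqref{eq:main} already allows every PE to
send $\Theta(m/p+\hm+\log p)$ requests. That many random requests reach every PE
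often enough to remove its jobs \emph{one at a time}. So we give each PE a
budget for its requests, its input and its output, and let it fetch single jobs
until the budget is spent. Nothing is split, sorted or passed on, and the
budget itself balances the output.

Section~\ref{s:related} discusses earlier work, and Section~\ref{s:lower}
proves the lower bounds from one explicit family of inputs.
Section~\ref{s:tools} collects the only tools we need, namely prefix sums and
exponential moments. Section~\ref{s:steal} analyzes the scheduler, and
Section~\ref{s:shuffle} treats shuffling. Section~\ref{s:post} completes the
proof of Theorem~\ref{thm:main}, and Section~\ref{s:conclusion} lists open
questions.

\section{Related Work}\label{s:related}

Karloff et al.\ \cite{KSV10} turned MapReduce into a complexity model, Goodrich
et al.\ \cite{GSZ11} studied its total work and communication, and Pace
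\cite{Pace12} compared it with the BSP model. The only earlier argument for
Theorem~\ref{thm:main} that we know is the one in \cite{San20}. We keep three
of its ideas. One is to evaluate calls twice in order to learn the size of
their output (Section~7.1 there). Another is to let a PE stop when it has
produced too much (the ``strikes'' sketched in Section~7.2 there). The third is
to shuffle by adding up sizes under hashed keys and assigning destinations with
a prefix sum (Section~6 there).

Work stealing has been analyzed by Blumofe and Leiserson \cite{BL99}, by
Sanders \cite{San02}, and, with a potential function that covers independent
weighted jobs, by Tchiboukdjian et al.\ \cite{TGT11}. In these analyses the
cost of a steal does not grow with the number of jobs stolen. Our time bound
uses Graham's averaging argument \cite{Gra69}. Routing all requests by a common
random shift is not new either; we recall it from Sanders's work on synchronous
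random polling \cite{San97}.

Merging messages with equal addresses over several rounds of hashing goes back
to Valiant \cite{Val92}. Following a coarse random distribution by a counting
sort is in the spirit of Rajasekaran and Reif \cite{RR89}. With shared memory,
grouping by key is known as semisorting \cite{GSSB15,HM26}. Those results bound
work and depth rather than the traffic at one PE. Our proof of
Theorem~\ref{thm:main} uses no theorem from the papers in this section.

\section{Lower Bounds}\label{s:lower}

A \emph{black-box execution} is correct on all inputs, performs each call on a
PE that holds the whole argument, and treats values as opaque: a PE obtains a
word of a value stored elsewhere only by receiving that word. Up to constant
factors, the parameters of every nonempty step satisfy
\begin{equation}\label{eq:range}
1\le\hm\le m\le w\le m\hw\quad\text{and}\quad\hm\le\hw\le w.
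\end{equation}
Since we may choose where the input is stored, the expander graphs of
\cite{San20} are not needed.

\begin{lemma}\label{lem:lower}
For all integers satisfying \eqref{eq:range} there is an input with these
parameters, up to constant factors, that meets the precondition of
Theorem~\ref{thm:main} and on which every black-box execution needs local work
$\Omega(w/p+\hw+\log p)$ and volume $\Omega(m/p+\hm)$.
\end{lemma}

\begin{proof}
Let $\mu(k,x,\tau)$ wait for $\tau$ cycles and emit $(k,x)$. Let $\rho$ copy
its argument. Take $m$ keys that have two one-word values each, with
$\tau=\lceil w/m\rceil$, and one key that has two values of $\hm$ words, with
$\tau=\hw$. All values are distinct. Deal the elements to the PEs in
round-robin order, key by key. The parameters and the precondition are as
claimed.

The calls alone take time $\Omega(w/p+\hw)$. The two values of each key start
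on different PEs, so one of them must move. Thus some PE receives $m/p$ words,
and some PE receives $\hm$ words.

For the logarithmic term, fix all random choices and suppose that every PE
reports completion within $t<\log_3p$ cycles. Change one delay $\tau$ on PE~0
to exceed $t$, and compare the two runs. In one cycle, a PE affected by the
change addresses at most one PE in each run, so the number of affected PEs at
most triples. Some PE is therefore unaffected after $t$ cycles, and it reports
completion too early in the second run.
\end{proof}

Both bounds in \eqref{eq:main} are thus attained whenever $m/p+\hm\ge\log p$.
This is tightness in the sense stated in \cite{San20}.\footnote{The
logarithmic term in the \emph{volume} is not necessary for all parameters. If
$m=O(p)$ and $\hm=O(1)$, then mapping locally and hashing keys to PEs has
expected volume $O(\log p/\log\log p)$, the maximum occupancy of $O(p)$ balls
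in $p$ bins \cite{RS98}. Synchronization adds only $O(1)$ words per PE.}

\section{Using Prefix Sums and Exponential Moments}\label{s:tools}

On a binary tree of PEs, a barrier takes $O(\log p)$ cycles and $O(1)$ words
per PE. So does a sum, maximum or prefix sum of one number per PE. An
\emph{exchange} in which each PE sends and receives at most $\ell$ words takes
$O(\ell+\log p)$ cycles and $O(\ell+1)$ words per PE. Indeed, the PEs send
their words tagged with the sender, acknowledge what they receive, and join a
barrier once their own words are acknowledged.

To \emph{pack} items of known positive sizes with total size $S$, compute for
each item the total size $y$ of the items before it, and assign it to PE
$\lfloor py/S\rfloor$. The items assigned to one PE start within an interval of
length $S/p$. Their total size is thus at most $S/p$ plus the size of one item.

The following standard estimates will bound all our random loads.

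\begin{lemma}\label{lem:moments}
\begin{enumerate}
\item[(a)] If $\E e^{Z_j}\le e^c$ for all $j\in0..p-1$, then
$\E\max_jZ_j\le c+\ln p$.
\item[(b)] If $Z$ is a sum of independent variables $X_i\ge0$, then
$\E e^Z\le\exp\sum_i(\E e^{X_i}-1)$. If also all $X_i\le1$, then
$\E e^Z\le e^{2\E Z}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), Jensen's inequality gives
$\exp(\E\max_jZ_j)\le\sum_j\E e^{Z_j}$. For (b), apply $y\le e^{y-1}$ to each
factor of $\prod_i\E e^{X_i}$, and note that $e^x-1\le2x$ on $[0,1]$.
\end{proof}

\section{Work Stealing on a Budget}\label{s:steal}

We want to run independent jobs whose running times and output sizes are
unknown. Let $H$ be the largest number of words of job descriptions on one PE,
found by a global maximum. Suppose for the moment that the total output size
$Y$ is known, and define the \emph{budget}
\[
Q=\lceil 8(H+Y/p+\ln p)\rceil .
\]
Each PE interleaves a \emph{server}, which hands out the jobs initially stored
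there, and a \emph{worker}, which runs jobs and keeps their output. Time is
divided into \emph{ticks} of a constant number of cycles. Hashing the tick
number $t$ gives all PEs the same random shift $r_t\in0..p-1$. Tick $t$
proceeds as follows.

\begin{enumerate}
\item Every worker $i$ that has no job and has not retired sends a request to
server $(i+r_t)\bmod p$.
\item A server that is in the middle of transmitting a job ignores any request
and sends the next word. Otherwise, if it has a request and an unassigned job,
it assigns that job to the requester and sends the first word.
\item A worker with a job receives one word of it or, once the description is
complete, executes one instruction of it.
\item A worker without a job \emph{retires} if it has been charged at least
$Q$. It is charged one unit for each request, each word received and each word
of output.
\end{enumerate}

Requests never collide, so a tick does take constant time. A PE joins a barrier
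when its worker retires, but its server keeps running. After the barrier, each
PE runs its unassigned jobs itself, and a second barrier ends the procedure. We
shall see that such leftover jobs are unlikely to exist.

To learn $Y$, we precede all this by a dry run of the same procedure on a copy
of the jobs. In the dry run a job discards its output and only adds the length
to a local counter, so that we may put $Y=0$. The sum of the counters is the
true $Y$.

\begin{theorem}\label{thm:steal}
Consider independent deterministic jobs of which each PE stores at most $H$
words. Suppose they take time at most $w$ in total and at most $\hw$ each, and
that they output $Y$ words in total and at most $\hm$ each. The procedure runs
them with expected local work $O(w/p+\hw+Q)$ and expected volume $O(Q)$. The
largest output held by one PE has expected size $O(Q+\hm)$.
\end{theorem}

\begin{proof}
It suffices to treat one run with known $Y$, since the dry run is the case
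$Y=0$. A worker sends at most $Q$ requests. Until it retires, it spends every
tick requesting, receiving or computing. All workers together are therefore
active for at most $pQ+pH+w\le2pQ+w$ ticks. Let $\sigma$ be the first tick
after which at least $p/2$ workers have retired. More than $p/2$ workers are
active in each of the ticks $1..\sigma$, so
\begin{equation}\label{eq:sigma}
\sigma\le4Q+2w/p.
\end{equation}

\emph{Counting requests.} Let $q_t$ be the number of requests in tick $t$, and
let $\Lambda(t)=(q_1+\dots+q_t)/p$. Let $R_j(t)$ be the number of requests that
server $j$ receives in ticks $1..t$. The shifts before tick $t$ determine
$q_t$. Given these shifts, server $j$ receives one request in tick $t$ with
probability $q_t/p$, and none otherwise. For real $\theta$ we have
$1+(e^\theta-1)q_t/p\le\exp((e^\theta-1)q_t/p)$, so the exponential below is a
supermartingale. Hence, at every bounded stopping time $\tau$,
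\begin{equation}\label{eq:mart}
\E\exp\bigl(\theta R_j(\tau)-(e^\theta-1)\Lambda(\tau)\bigr)\le1.
\end{equation}

\emph{Volume.} Take $\theta=1$ and let $\tau$ be the tick in which the last
worker retires. Since $\Lambda(\tau)\le Q$, we get
$\E e^{R_j(\tau)}\le e^{2Q}$. Lemma~\ref{lem:moments}(a) then gives
$\E\max_jR_j(\tau)\le2Q+\ln p$. Besides receiving these requests, a PE sends at
most $Q$ requests and $H$ job words, and it receives at most $Q+H$ job words.
The expected volume is thus $O(Q)$.

\emph{All jobs are assigned by tick $\sigma$ with probability at least $1-1/p$.}
The workers retired by then have been charged at least $pQ/2$. Input and output
account for at most $pH+Y$ of this, and the rest was paid for requests. Thus
\[
\Lambda(\sigma)\ge Q/2-H-Y/p\ge3H+4\ln p .
\]
Take $\theta=-1$ and $\tau=\sigma$ in \eqref{eq:mart}. As $1-1/e>1/2$, we
obtain $\E e^{-R_j(\sigma)}\le e^{-H}p^{-2}$, and Markov's inequality gives
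$\Pr[R_j(\sigma)\le H]\le p^{-2}$. As long as a server has an unassigned job,
it sends one of its at most $H$ words in every tick in which a request arrives.
So $R_j(\sigma)>H$ implies that server $j$ has assigned all its jobs. A union
bound over $j$ proves the claim.

\emph{Work and output.} Suppose all jobs are assigned by tick $\sigma$. Then
each worker finishes its current job within $H+\hw$ further ticks and retires
after at most $Q$ more requests. By \eqref{eq:sigma}, the local work is
$O(w/p+\hw+Q)$. A worker requests a job only while its charge is below $Q$, so
it outputs at most $Q+\hm$ words. In the remaining case, the local work is
still $O(pQ+w)$, leftover jobs included, and no PE outputs more than $Y\le pQ$
words. This case has probability at most $1/p$, so it adds $O(Q+w/p)$ and $Q$
to the respective expectations.
\end{proof}

\section{Shuffling}\label{s:shuffle}

Once the size of every element of $C$ is known, packing tells us where to
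assemble it. To find these sizes, \cite{San20} sends one short record for each
pair in $B$ to a PE determined by hashing the key. The proof of Lemma~6.1 there
(in the arXiv version) treats these records as independent balls, but records
with the same key travel together. For example, take $p$ keys with
$\lceil\log p\rceil$ one-word values each, spread evenly so that no PE holds a
key twice. The claimed volume is $O(\log p)$. Yet with high probability some PE
is the target of $\Omega(\log p/\log\log p)$ keys \cite{RS98}, and it receives
$\Omega(\log^2p/\log\log p)$ records.

We repair this by hashing twice. The first hash function brings equal keys
close together, so that they can be merged locally. What remains of each key is
then light enough for the second.

A \emph{ticket} consists of a one-word \emph{name} and $O(1)$ words of data.
Tickets with the same name can be \emph{merged} by an associative and
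commutative constant-time operation on their data. Let $H$ be the largest
number of tickets on one PE, and put $g=\lceil\ln p\rceil$ and $b=H+g$. Let
$h$ and $h'$ be independent hash functions from names to $0..p-1$. We call
$h(z)$ the \emph{bucket} and $h'(z)$ the \emph{home} of the name $z$.

\begin{enumerate}
\item \emph{Spread.} Send each ticket, with name $z$ say, to PE
$(h(z)+\delta)\bmod p$, where $\delta\in0..g-1$ is uniform and independent for
each ticket. Now every bucket lies on at most $g$ PEs, and every PE sees at
most $g$ buckets.
\item \emph{Sort by bucket.} For each of its $g$ buckets $i$, a PE tells PE $i$
how many tickets of that bucket it holds. Compute the prefix sums of these $pg$
counts, ordered by bucket, and return them to the senders. This numbers the
tickets $0,1,2,\dots$ so that each bucket is an interval. Send ticket number
$\nu$ to PE $\lfloor\nu/b\rfloor$.
\item \emph{Merge.} Each PE merges its tickets of equal name and sends the
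results to their homes, which merge them again.
\end{enumerate}

\begin{lemma}\label{lem:combine}
Suppose that each PE holds at most $H$ tickets and that no name occurs more
than $s$ times, where $s$ need not be known. The procedure merges all tickets
of each name at its home with expected local work and volume $O(H+s+\log p)$.
Within the same bounds, the homes can return an $O(1)$-word answer per name to
all the original tickets.
\end{lemma}

\begin{proof}
Put $U=b+s$. Let $Z_j$ and $V_j$ be the numbers of tickets that PE $j$ receives
in Steps~1 and~3. In Step~2 a PE handles $O(g)$ counts and receives at most $b$
tickets. Work and volume are therefore $O(b+\max_jZ_j+\max_jV_j)$. Answers
retrace the paths of the tickets at the same cost. It remains to show that both
maxima have expectation $O(U)$.

Let $G_j$ be the number of tickets in the $g$ buckets that can reach PE $j$. It
is a sum of independent terms, one per name and each at most $U$, and
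$\E G_j\le gH\le gU$. Given $h$, the variable $Z_j$ is binomial with mean
$G_j/g$. With $u=2U/g\ge1$, two applications of Lemma~\ref{lem:moments}(b) give
\[
\E e^{Z_j/u}\le\E e^{G_j/U}\le e^{2g}.
\]
By Lemma~\ref{lem:moments}(a), $\E\max_jZ_j\le u(2g+\ln p)\le6U$.

Next, let $L_z$ be the number of tickets in the bucket of the name $z$. The
name itself contributes at most $U$. The other names contribute independent
terms, each at most $U$, with total mean at most $H\le U$. So
$\E e^{L_z/U}\le e^3$ by Lemma~\ref{lem:moments}(b). After Step~2 the bucket is
an interval, so the number $n_z$ of PEs that hold the name $z$ is at most
$2+L_z/b$. With $v=U/b\ge1$ we get
\[
\E e^{n_z/v}\le e^2\,\E e^{L_z/U}\le e^5 .
\]
Now condition on Steps~1 and~2. Each name $z$ independently adds $n_z$ to $V_j$
with probability $1/p$. By Lemma~\ref{lem:moments}(b) and (a), the conditional
expectation of $\max_jV_j/v$ is at most $\frac1p\sum_ze^{n_z/v}+\ln p$. There
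are at most $pH$ names, so
\[
\E\max_jV_j\le v(e^5H+\ln p)\le e^5vb=e^5U.\qedhere
\]
\end{proof}

With this lemma the plan of \cite{San20} goes through. Keys may be long, so we
give them short names and deliver each key only once.

\begin{lemma}\label{lem:shuffle}
If each PE holds at most $H$ words of $B$, then $C$ can be built with expected
local work and volume $O(H+m/p+\hm+\log p)$, in such a way that each PE holds
at most $m/p+\hm$ words of $C$.
\end{lemma}

\begin{proof}
Let $n$ be the number of words in $B$, which we may assume to be positive. Let
$f$ hash keys to $1..n^3$, and give the key $k$ the name $(f(k),|k|)$, encoded
in one word.

We first check that distinct keys have distinct names. For every pair $(k,x)$
and every $i\in1..|k|$, create a ticket with name $(f(k),|k|,i)$ whose data is
the $i$th word of $k$. Merge by taking minima, and return the minima as
answers. Distinct keys have distinct names exactly if every answer equals the
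data of its ticket. If this fails anywhere, repeat with a new $f$. With
probability at least $1-1/(2n)$, the function $f$ is injective on the keys.
Then the check succeeds, and no ticket name occurs more than $\hm$ times,
because one call of $\rho$ consumes all values of a key. Otherwise no name
occurs more than $n$ times. By Lemma~\ref{lem:combine}, an attempt has expected
cost $O(H+\hm+\log p)$, and at most two attempts are expected.

Now every pair $(k,x)$ creates one ticket under the name of $k$, carrying $|x|$
and a unique identifier. Merging adds the lengths and keeps the smallest
identifier. By Lemma~\ref{lem:combine} with $s=\hm$, the home of $k$ learns the
size $|k|+\sum_{x\in X}|x|$ of $(k,X)$. Pack according to these sizes, and
answer each ticket with the assigned PE and the smallest identifier. Each pair
sends its name and its value to that PE, and the pair with the smallest
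identifier also sends the key. Every PE sends $O(H)$ words and receives
$O(m/p+\hm)$ words, which it groups by name in linear time.
\end{proof}

\section{Establishing the Main Theorem}\label{s:post}

The bounds of Sections~\ref{s:steal} and~\ref{s:shuffle} are linear in the
initial load $H$. To chain the procedures, it is therefore enough to bound each
load in expectation.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M=m/p+\hm+\log p$ and $T=w/p+\hw+\log p$, so that $M=O(T)$. Write $H_A$,
$H_B$, $H_C$ and $H_D$ for the largest number of words of the respective
collection on one PE. We run four phases, each with fresh randomness.
\begin{enumerate}
\item Evaluate $\mu$ by Theorem~\ref{thm:steal}. Since $H_A=O(M)$ and $Y\le m$,
the budget is $O(M)$ and $\E H_B=O(M)$.
\item Shuffle by Lemma~\ref{lem:shuffle}. Given Phase~1, the expected cost is
$O(H_B+M)$. Afterwards $H_C\le M$.
\item Evaluate $\rho$ by Theorem~\ref{thm:steal}. Again the budget is $O(M)$,
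and $\E H_D=O(M)$.
\item Pack the elements of $D$ and send them to their PEs. This costs
$O(H_D+M)$ and leaves at most $\sum_{d\in D}|d|/p+\max_{d\in D}|d|$ words on
each PE.
\end{enumerate}
Each phase has expected local work $O(T)$ and expected volume $O(M)$, and
summing gives \eqref{eq:main}. Tightness follows from Lemma~\ref{lem:lower}.
\end{proof}

\section{Conclusions and Future Work}\label{s:conclusion}

The bounds \eqref{eq:main} pay for moving every job a constant number of times.
This makes it affordable to steal jobs singly, and then one budget controls
requests, input and output together. The analysis needs only the two tails of
one counter per server.

Like the remapping algorithm of \cite{San20}, our scheduler evaluates every
call twice. The dry run can be dropped when the total output size is known up
to a constant factor. Unlike the work stealing algorithm used in \cite{San20},
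ours relies on the common clock, which keeps requests from colliding. It would
be interesting to find an equally short analysis for an asynchronous machine.
Another question is whether explicit hash functions and a linear address space
suffice without lengthening the proof.

\end{document}
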